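\documentclass[reqno]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\K}{\mathcal{K}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Controllability of neutral equations driven by fBm]
{A short proof and a correction of a controllability theorem for
time-dependent neutral equations driven by a fractional Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Lakhel's controllability theorem for non-autonomous
neutral stochastic equations driven by a fractional Brownian motion. Under the
standing assumptions of his paper (unbounded, parabolic generators), a Neumann
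series shows that the hypotheses are incompatible, so the theorem holds
vacuously. It becomes false if either of these two assumptions is removed. We
then remove both, keep the remaining hypotheses, and prove controllability when
the control operator is surjective or the Lipschitz constants satisfy an
explicit smallness condition. For parabolic generators that are allowed to be
bounded, surjectivity is also necessary for the conclusion to hold for all
admissible coefficients. As in the original theorem, controls need not be
adapted.
\end{abstract}

\maketitle

\noindent\textbf{Keywords:} Exact controllability. Neutral equations. Right
invertible evolution family. Fractional Brownian motion.

\section{Introduction}

A system is exactly controllable if every state can be reached from every
initial datum at a given time. For semilinear equations it is customary to
assume this property for the linear part, in the form of a right inverse for
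the map $W$ from controls to final states, and then to look for a fixed point;
see Quinn and Carmichael \cite{QC}. In infinite dimension this assumption is
restrictive. For a bounded control operator, Triggiani \cite{Tr} showed that it
fails for compact semigroups, and Louis and Wexler \cite{LW} showed that it
makes the semigroup right invertible. Pierri, O'Regan and Prokopczyk \cite{POP}
proved a lack of controllability result for two-parameter families of
operators, and used it to point out an error in the literature on equations
with sectorial operators.

Neutral equations with fractional noise describe systems with memory in both
the dynamics and the forcing. Their mild solutions were studied in \cite{BH}
and, for time-dependent generators, in \cite{BHL}. Lakhel \cite{La} considered
the controlled equation
\begin{equation}\label{eq}
\left\{
\begin{aligned}
&d[x(t)+g(t,x(t-r(t)))]=[A(t)x(t)+f(t,x(t-\rho(t)))+Bu(t)]\,dt\\
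&\hspace{4.6cm}+\sigma(t)\,dB^H(t),\qquad 0\le t\le T,\\
&x(t)=\varphi(t),\qquad -\tau\le t\le 0 .
\end{aligned}
\right.
\end{equation}
The state space $X$ is a real separable Hilbert space, the control takes values
in a real Hilbert space $V$, the delays $r,\rho:[0,T]\to[0,\tau]$ are
continuous, and $B^H$ has Hurst parameter $H\in(\frac12,1)$. The main result
\cite[Theorem 3.3]{La} asserts that \eqref{eq} is controllable under the
hypotheses $(\mathcal H.1)$--$(\mathcal H.5)$ recalled below. Section 2.1 of
that paper takes the $A(t)$ to be unbounded and parabolic in the sense of
Acquistapace and Terreni. The proof given there has a gap
(Remark \ref{rem:gap}).

We prove the theorem as stated in a few lines, with no fixed point and no
stochastic estimate (Lemma \ref{lem:onto} and Theorem \ref{thm:stated}). The
proof shows that no system satisfies all of its assumptions. This cannot be
avoided by reading the assumptions more liberally: the statement is false once
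bounded generators, or non-parabolic ones, are admitted
(Section \ref{sec:ex}). We therefore also prove versions that are not vacuous.
For an arbitrary evolution family, $(\mathcal H.1)$--$(\mathcal H.5)$ imply
controllability if $B$ is onto, or if an explicit smallness condition holds
(Theorem \ref{thm:true}). For a parabolic family, allowed to be bounded, that
satisfies $(\mathcal H.1)$ and $(\mathcal H.5)$, the conclusion holds for all
admissible coefficients if and only if $B$ is onto (Theorem \ref{thm:iff}).

The ingredients are classical. Lemma \ref{lem:onto} is a non-autonomous form of
the right invertibility in \cite{LW}, obtained by cutting the control integral
near the final time as in \cite{Tr}. The incompatibility that follows is an
instance of the phenomenon described in \cite{POP}, the closest earlier work,
and we claim no priority for that phenomenon. Absorbing a nonlinearity that
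lies in the range of $B$ into the control is a standard device; compare
\cite{Na}. The case of small constants uses the fixed point map of \cite{La}.
The point of this note is that one elementary lemma yields both the stated
theorem and, for surjective $B$, a direct construction of the control.

Section 2 fixes the notation. Section 3 contains the theorems and their proofs.
Section 4 gives a controllable system and the counterexamples.

\section{Preliminaries}

\subsection{Evolution families}

\begin{definition}
An \emph{evolution family} (or evolution system \cite{Pa}) is a strongly
continuous family $\{U(t,s):0\le s\le t\le T\}\subset\mathcal L(X)$ with
$U(s,s)=I$ and $U(t,s)U(s,q)=U(t,q)$ for $q\le s\le t$.
\end{definition}

Throughout, the $A(t)$ are closed, densely defined operators that generate such
a family. Parabolicity is the following condition, in which resolvents are
taken in the complexification of $X$.

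\begin{itemize}
\item[$(\mathcal P)$] The domain $D(A(t))$ does not depend on $t$. There are
$\lambda_0,K,L\ge0$, $\theta\in(\frac\pi2,\pi)$ and $\mu,\nu\in(0,1]$ with
$\mu+\nu>1$ such that $\Sigma=\{\lambda\neq0:|\arg\lambda|\le\theta\}$ and $0$
lie in the resolvent set of $A(t)-\lambda_0$ and, for $\lambda\in\Sigma$ and
all $s,t$, we have $\|R(\lambda,A(t)-\lambda_0)\|\le K/(1+|\lambda|)$ and
\end{itemize}
\begin{equation}\label{AT}
\big\|(A(t)-\lambda_0)R(\lambda,A(t)-\lambda_0)
[R(\lambda_0,A(t))-R(\lambda_0,A(s))]\big\|\le L|t-s|^\mu|\lambda|^{-\nu}.
\end{equation}
Under $(\mathcal P)$, the evolution family generated by $A(\cdot)$ satisfies
\begin{equation}\label{smooth}
U(t,s)X\subset D(A(t)),\qquad \partial_tU(t,s)=A(t)U(t,s)\qquad(t>s);
\end{equation}
see \cite{AT,Ac}. The standing assumption of \cite[Section 2.1]{La} is that
$(\mathcal P)$ holds and the $A(t)$ are unbounded.

\subsection{Fractional Brownian Motion}

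Nothing in this subsection is needed for the proof of
Theorem \ref{thm:stated}. Let $(e_n)$ be an orthonormal basis of a real
separable Hilbert space $Y$, and let $Qe_n=\lambda_ne_n$ with $\lambda_n\ge0$
and $\sum\lambda_n<\infty$. Put $B^H=\sum\sqrt{\lambda_n}\,\beta_n^He_n$, where
the $\beta^H_n$ are independent real fractional Brownian motions on
$(\Omega,\mathcal F,\mathbb P)$. The space $\mathcal L_2^0$ of
$Q$-Hilbert--Schmidt operators from $Y$ to $X$ has inner product
$\sum\lambda_n\langle\phi e_n,\phi'e_n\rangle$. For
$\phi\in L^2([0,T],\mathcal L_2^0)$, the covariance formula for Wiener
integrals \cite[Chapter 5]{Nu} gives
\begin{equation}\label{wiener}
\begin{aligned}
\E\Big\|\int_0^T\phi\,dB^H\Big\|^2
&=H(2H-1)\int_0^T\!\!\int_0^T
\langle\phi(s),\phi(t)\rangle_{\mathcal L_2^0}|s-t|^{2H-2}\,ds\,dt\\
&\le 2HT^{2H-1}\int_0^T\|\phi(s)\|_{\mathcal L_2^0}^2\,ds .
\end{aligned}
\end{equation}
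The inequality follows from $2\langle a,b\rangle\le\|a\|^2+\|b\|^2$ and
$\int_0^T|s-t|^{2H-2}dt\le 2T^{2H-1}/(2H-1)$.

Write $\X=L^2(\Omega,X)$, with norm $|\cdot|$. Deterministic maps act on random
variables pointwise.

\begin{lemma}\label{lem:cont}
If $v\in L^2([0,T],\X)$ and $\sigma\in L^2([0,T],\mathcal L_2^0)$, then
\[
(\K v)(t)=\int_0^tU(t,s)v(s)\,ds\qquad\text{and}\qquad
Z(t)=\int_0^tU(t,s)\sigma(s)\,dB^H(s)
\]
are continuous functions from $[0,T]$ to $\X$.
\end{lemma}

\begin{proof}
The family $U$ is uniformly bounded. By dominated convergence it is strongly
continuous on $\X$ and on $\mathcal L_2^0$. Let $w$ be $v$ or $\sigma$. If
$t_n\to t$, then $1_{\{s\le t_n\}}U(t_n,s)w(s)\to1_{\{s\le t\}}U(t,s)w(s)$ for
every $s\ne t$, and hence in $L^2(ds)$ by dominated convergence. Both integrals
are bounded linear maps on $L^2(ds)$, the second by \eqref{wiener}.
\end{proof}

\section{Controllability Result}

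Let $S_T$ be the complete metric space of all
$x\in\mathcal C([-\tau,T],\X)$ that equal $\varphi$ on $[-\tau,0]$, with the
uniform distance. For $x\in S_T$ and $0\le t\le T$, put
\begin{gather*}
(Gx)(t)=g(t,x(t-r(t))),\qquad (Fx)(t)=f(t,x(t-\rho(t)))-A(t)(Gx)(t),\\
z(t)=U(t,0)\big(\varphi(0)+g(0,\varphi(-r(0)))\big)+Z(t).
\end{gather*}

\begin{definition}\label{def:mild}
A \emph{mild solution} of \eqref{eq} is an element $x\in S_T$ such that
\begin{equation}\label{mild}
x+Gx=z+\K(Fx+Bu)\qquad\text{on }[0,T].
\end{equation}
\end{definition}

\begin{definition}
The system \eqref{eq} is \emph{controllable} on $[-\tau,T]$ if, for all
$\varphi\in\mathcal C([-\tau,0],\X)$ and $x_1\in\X$, there is a control
$u\in L^2([0,T]\times\Omega,V)$ whose mild solution satisfies $x(T)=x_1$.
\end{definition}

These are the notions used in \cite{La}. Controls are not required to be
adapted; the one written down there involves $Z(T)$ at every time. The term
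printed as $AU(t,s)g$ in \cite[Definition 3.1]{La} is read as $U(t,s)A(s)g$, as
in the fixed point map of that paper and in \cite{BHL}. For \eqref{mild} to
make sense, $\sigma$ and $t\mapsto A(t)g(t,x)$ are understood to be measurable.

The hypotheses of \cite{La} are the following, for all $0\le s\le t\le T$ and
$x,y\in X$. All constants are positive.

\begin{itemize}
\item[$(\mathcal H.1)$] $\|U(t,s)\|\le Me^{-\beta(t-s)}$ and
$\|A(t)^{-1}\|\le M_*$.
\item[$(\mathcal H.2)$] $f,g:[0,T]\times X\to X$ are continuous, and
$C_1$-Lipschitz in $x$. The squared norms of $f(t,x)$, $g(t,x)$ and
$A(t)g(t,x)$ are at most $C_2(1+\|x\|^2)$.
\item[$(\mathcal H.3)$] $\|A(t)g(t,x)-A(t)g(t,y)\|\le L_*\|x-y\|$, where
$L_*M_*<1/\sqrt6$. The map $t\mapsto g(t,\xi(t))$ belongs to
$\mathcal C([0,T],\X)$ whenever $\xi$ does.
\item[$(\mathcal H.4)$] $\sigma:[0,T]\to\mathcal L_2^0$ is bounded and
$\varphi\in\mathcal C([-\tau,0],\X)$.
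\item[$(\mathcal H.5)$] $B\in\mathcal L(V,X)$ with $\|B\|\le M_b$, and the
operator $Wu=\int_0^TU(T,s)Bu(s)\,ds$ has a linear right inverse
$W^{-1}:X\to L^2([0,T],V)$ with $\|W^{-1}\|\le M_w$.
\end{itemize}
In \cite{La} the last hypothesis is phrased as invertibility modulo $\ker W$,
and $W^{-1}$ is applied to arbitrary elements of $X$. Identifying the quotient
with $(\ker W)^\perp$ gives the form above.

\begin{lemma}\label{lem:onto}
Assume $(\mathcal H.5)$ and $\|U(t,s)\|\le M$. If $0<h<T$ and
$MM_bM_w\sqrt h<1$, then $U(T,T-h)$ has a right inverse $J_h\in\mathcal L(X)$.
\end{lemma}

\begin{proof}
Cutting the integral in $x=WW^{-1}x$ at $T-h$ gives $I=U(T,T-h)P+R$, where
\[
Px=\int_0^{T-h}U(T-h,s)B(W^{-1}x)(s)\,ds,\qquad
Rx=\int_{T-h}^TU(T,s)B(W^{-1}x)(s)\,ds .
\]
By the Cauchy--Schwarz inequality, $P$ is bounded and
$\|R\|\le MM_bM_w\sqrt h<1$. Take $J_h=P(I-R)^{-1}$.
\end{proof}

The next statement is \cite[Theorem 3.3]{La}, with its standing assumptions
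written out.

\begin{theorem}\label{thm:stated}
Let the $A(t)$ be unbounded and satisfy $(\mathcal P)$, and assume
$(\mathcal H.1)$--$(\mathcal H.5)$. Then \eqref{eq} is controllable on
$[-\tau,T]$. This holds vacuously, because $(\mathcal P)$, $(\mathcal H.1)$ and
$(\mathcal H.5)$ force every $A(t)$ to be bounded.
\end{theorem}

\begin{proof}
For small $h$, Lemma \ref{lem:onto} and \eqref{smooth} give
$X=U(T,T-h)X\subset D(A(T))$. So the common domain of the closed operators
$A(t)$ is $X$, and they are bounded by the closed graph theorem.
\end{proof}

We now drop both unboundedness and $(\mathcal P)$. Section \ref{sec:ex} shows
that some further hypothesis is then needed. Set
\[
\kappa=\min\{C_1,L_*M_*\},\qquad \ell=C_1+L_*,\qquad
\eta=\frac{1-e^{-\beta T}}{\beta},\qquad m=MM_bM_w\sqrt T .
\]

\begin{theorem}\label{thm:true}
Assume $(\mathcal H.1)$--$(\mathcal H.5)$, where the bound $L_*M_*<1/\sqrt6$
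may be relaxed to $L_*M_*<1$. Then \eqref{eq} is controllable on $[-\tau,T]$ in
each of the following cases:
\begin{itemize}
\item[(a)] $B$ maps $V$ onto $X$;
\item[(b)] $(1+m)(\kappa+M\eta\ell)<1$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\varphi$ and $x_1$, and write $\|x\|_t=\sup_{-\tau\le s\le t}|x(s)|$.

\textbf{Step 1: The neutral term.} The function $z$ is continuous by
Lemma \ref{lem:cont}. For $x\in S_T$, the function $Gx$ is continuous by
$(\mathcal H.3)$, and $Fx$ is measurable and bounded in $\X$ by
$(\mathcal H.2)$. Since $g=A(t)^{-1}A(t)g$, the map $g(t,\cdot)$ is
$\kappa$-Lipschitz, and $\kappa<1$. Thus, for $x,y\in S_T$,
\begin{equation}\label{lip}
|(Gx-Gy)(t)|\le\kappa\|x-y\|_t,\qquad |(Fx-Fy)(t)|\le\ell\|x-y\|_t .
\end{equation}
Let $w\in\mathcal C([0,T],\X)$ satisfy $w(0)=z(0)$. Then
$(w-Gx)(0)=\varphi(0)$, so $x\mapsto w-Gx$, extended by $\varphi$, is a
contraction of $S_T$. Hence $x+Gx=w$ has a unique solution in $S_T$. If also
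$y+Gy=w'$, then \eqref{lip} gives
\begin{equation}\label{causal}
(1-\kappa)\|x-y\|_t\le\sup_{0\le s\le t}|w(s)-w'(s)| .
\end{equation}
In particular, two mild solutions with the same control satisfy
$(1-\kappa)\|x-y\|_t\le M\ell\int_0^t\|x-y\|_s\,ds$, and they coincide by
Gronwall's lemma. It is therefore enough to find one pair $(x,u)$ satisfying
\eqref{mild} and $x(T)=x_1$.

\textbf{Step 2: Case (a).} We choose the path first and then read off the
control. Take $h$ as in Lemma \ref{lem:onto}, with $h\le r(T)$ if $r(T)>0$. Let
$y\in S_T$ solve $y+Gy=z$, and put
\[
a=\begin{cases}y(T-r(T))&\text{if }r(T)>0,\\ x_1&\text{if }r(T)=0,\end{cases}
\qquad\qquad \xi=x_1+g(T,a)-z(T).
\]
Let $v(s)=h^{-1}U(s,T-h)J_h\xi$ for $s>T-h$, and $v(s)=0$ otherwise. Then
$\K v=0$ on $[0,T-h]$, and $(\K v)(T)=U(T,T-h)J_h\xi=\xi$. By Step 1 there is
$x\in S_T$ with $x+Gx=z+\K v$. Since $B$ is onto, it has the bounded right
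inverse $B^+=B^*(BB^*)^{-1}$. The control
\[
u=B^+(v-Fx)
\]
is square integrable and satisfies $Fx+Bu=v$, so \eqref{mild} holds. At time
$T$,
\[
x(T)+g(T,x(T-r(T)))=x_1+g(T,a).
\]
If $r(T)>0$, then $x=y$ on $[-\tau,T-h]$ by \eqref{causal}, so $x(T-r(T))=a$
and $x(T)=x_1$. If $r(T)=0$, the last display gives
$|x(T)-x_1|\le\kappa|x(T)-x_1|$, and again $x(T)=x_1$.

\textbf{Step 3: Case (b).} Put $Nx=z-Gx+\K Fx$ and
$\Gamma(t)\xi=(\K BW^{-1}\xi)(t)$. Then $\Gamma(0)=0$, $\Gamma(T)=I$ and
$\|\Gamma(t)\|\le m$. By \eqref{lip}, $N$ is $(\kappa+M\eta\ell)$-Lipschitz for
the uniform norm. Define
\[
(\psi x)(t)=(Nx)(t)+\Gamma(t)\big(x_1-(Nx)(T)\big),\qquad 0\le t\le T,
\]
and extend $\psi x$ by $\varphi$. By Lemma \ref{lem:cont}, $\psi$ maps $S_T$
into itself, and by (b) it is a contraction. Its fixed point satisfies
$x(T)=x_1$, and it satisfies \eqref{mild} with $u=W^{-1}(x_1-(Nx)(T))$.
\end{proof}

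For parabolic families, case (a) is exactly the case in which the conclusion of
\cite{La} holds for all admissible coefficients.

\begin{theorem}\label{thm:iff}
Assume $(\mathcal P)$, with bounded operators allowed, together with
$(\mathcal H.1)$ and $(\mathcal H.5)$. Then \eqref{eq} is controllable for all
continuous delays $r,\rho$ and all $f,g,\sigma$ satisfying
$(\mathcal H.2)$--$(\mathcal H.4)$ if and only if $B$ is onto.
\end{theorem}

\begin{proof}
Sufficiency is Theorem \ref{thm:true}(a). For necessity, recall from
Theorem \ref{thm:stated} that the $A(t)$ are bounded. Fix $t$ and take
$\lambda=1$ in \eqref{AT}. The factor in front of the square bracket is
invertible in $\mathcal L(X)$, so $R(\lambda_0,A(s))\to R(\lambda_0,A(t))$ in
norm as $s\to t$. Inversion is continuous, so $A(\cdot)$ is norm continuous.
Hence $f(t,x)=-A(t)x$ satisfies $(\mathcal H.2)$. Take $g$, $\sigma$,
$\varphi$, $r$ and $\rho$ to be zero. For any control $u$, the function
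$x(t)=B\int_0^tu(s)\,ds$ solves $x'=A(t)x+f(t,x)+Bu$. By variation of constants
it is a mild solution, and by Step 1 above it is the only one. Thus
$x(T)\in B(V)$ almost surely, and controllability forces $B(V)=X$.
\end{proof}

\begin{remark}\label{rem:gap}
The proof in \cite{La} uses the map $\psi$ of Step 3. It argues that $\psi$ is
a contraction on a short interval $[-\tau,T_1]$, and then continues the
solution to $T$. However, $\psi x$ on $[0,T_1]$ depends, through $(Nx)(T)$, on
the values of $x$ up to time $T$, so the problem cannot be localized in this
way. On the whole interval, the contraction condition of \cite{La} is
$\gamma(T)<1$, where
\[
\gamma(T)=6\Big[L_*^2M_*^2+M^2(L_*^2+C_1^2)\,T\,\frac{1-e^{-2\beta T}}{2\beta}
+m^2\big(C_1^2+M^2T^2(L_*^2+C_1^2)\big)\Big].
\]
This condition implies (b). Indeed, $\eta\le T$ and
$\eta^2\le T(1-e^{-2\beta T})/(2\beta)$. Expanding the left side of (b) into
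six terms and applying the Cauchy--Schwarz inequality bounds its square by
$\gamma(T)$.
\end{remark}

\section{Illustrative Examples}\label{sec:ex}

The heat equation of \cite[Section 4]{La} does not satisfy $(\mathcal H.5)$.
Its operators $U(t,s)$, $t>s$, are compact on an infinite-dimensional space, so
they cannot have the right inverse required by Lemma \ref{lem:onto}. We use
transport equations instead.

\subsection*{A controllable system}
Let $X=V=L^2(\R)$ and $B=I$. Let $A(t)=\partial_\zeta-b(t)$ on $H^1(\R)$, where
$b\ge1$ is continuous. If $S$ denotes the translation group, then
\[
U(t,s)=\exp\Big(-\int_s^tb(q)\,dq\Big)S(t-s).
\]
So $(\mathcal H.1)$ holds with $M=\beta=M_*=1$, and $(\mathcal H.5)$ holds with
$(W^{-1}x)(s)=T^{-1}U(T,s)^{-1}x$. Take
\[
f(t,x)=k\sin x,\qquad g(t,x)=c\,A(t)^{-1}\sin x,\qquad k\in\R,\quad 0<c<1,
\]
where the sine is applied pointwise. The map $t\mapsto A(t)^{-1}$ is norm
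continuous by the resolvent identity. Hence $(\mathcal H.2)$ and the relaxed
form of $(\mathcal H.3)$ hold, with $L_*=c$. By Theorem \ref{thm:true}(a), the
system is controllable for every $k$ and $T$, all continuous delays and every
bounded measurable $\sigma$.

\subsection*{Two systems that are not controllable}
Let $D$ generate a group $S$ of isometries on a real separable Hilbert space
$E\ne\{0\}$. Take $X=E\times E$, $V=E$ and
\[
A(t)=\begin{pmatrix}D-I&I\\0&D-I\end{pmatrix},\qquad
Bu=\begin{pmatrix}0\\u\end{pmatrix},\qquad
f\Big(t,\begin{pmatrix}y\\w\end{pmatrix}\Big)=\begin{pmatrix}-w\\0\end{pmatrix}.
\]
Let $g$, $\sigma$, $\varphi$, $r$ and $\rho$ be zero, so that
$(\mathcal H.2)$--$(\mathcal H.4)$ hold. We have
\[
U(s+t,s)=e^{-t}\begin{pmatrix}S(t)&tS(t)\\0&S(t)\end{pmatrix}.
\]
This operator has norm at most $(1+t)e^{-t}\le2e^{-t/2}$. The semigroup is
therefore exponentially stable and its generator is invertible, which gives
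$(\mathcal H.1)$. For $p,q\in E$, the control $u(T-t)=e^tS(-t)(p+tq)$ yields
\[
Wu=\begin{pmatrix}T^2/2&T^3/3\\ T&T^2/2\end{pmatrix}
\begin{pmatrix}p\\q\end{pmatrix}.
\]
The scalar matrix has determinant $-T^4/12\ne0$, so $(\mathcal H.5)$ holds.

For any control, however, a mild solution $x=(y,w)$ satisfies
\begin{align*}
w(t)&=\int_0^te^{-(t-s)}S(t-s)u(s)\,ds,\\
y(t)&=\int_0^te^{-(t-s)}S(t-s)\big[(t-s)u(s)-w(s)\big]\,ds .
\end{align*}
Substituting the first formula into the second and using Fubini's theorem gives
$y\equiv0$. So the system is not controllable, for any $T>0$.

For $E=\R$ and $D=0$, the generator is a constant matrix whose only eigenvalue
is $-1$. It satisfies $(\mathcal P)$ but is bounded. For $E=L^2(\R)$ and
$D=\partial_\zeta$, the generator is unbounded but does not satisfy
$(\mathcal P)$. Hence neither of the two standing assumptions can be removed
from the controllability assertion of Theorem \ref{thm:stated}.

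\end{document}
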